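# When Does the Estimated L¹ Error Converge? A Speed Limit for Markov Samplers with Local Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu (1994) proposed monitoring a Markov sampler by plotting the $L^1$ distance between a kernel estimator and the unnormalized target, rescaled by an estimate of the normalization constant. We ask for which targets and samplers this plot tends to zero almost surely. Kernels are Gaussian, targets $\pi$ are positive on $R^d$, and samplers are Harris recurrent with a one-step minorization. First, the moment condition of the original analysis fails for every such target, and we replace it by an exact criterion. Second, suppose that the sampler makes a bounded move with probability bounded below, as random walk Metropolis does. If $\pi(x)\asymp(1+|x|)^{-d-\nu}$ with $\nu<d$, the plot is unbounded whenever the sampler mixes at polynomial order $\nu/(d-\nu)$ *or faster*, although the true error tends to zero. This order is sharp for every $\nu<d$. Third, if such a sampler is geometrically ergodic with a spectral gap and $\log\pi$ is Lipschitz, the plot converges if and only if $\int\pi^{1/2}<\infty$. Finally, for random walk Metropolis with Gaussian jumps and the polynomial tails above, it converges if and only if $\nu>d-2$.

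KEY WORDS: β-mixing; Diagnostic; Heavy tails; Normalization constant; Regeneration.

## 1 INTRODUCTION

The diagnostic of Yu (1994), reviewed by Cowles and Carlin (1996), compares two estimates of a target density $\pi=\theta g$ with $g$ known. One is a kernel estimator. The other is $\hat\theta g$, where $\hat\theta$ is a U-statistic suggested by Bickel. Their $L^1$ distance is plotted against the length of the run, and samplers with lower plots are preferred. The supporting theory assumes geometric ergodicity and a moment condition. The presumption is that faster mixing can only help.

We ask when the plot converges at all. For independent draws it always does. A Metropolis sampler, however, makes *local moves*: with probability bounded below, it stays put or takes a bounded step. Each such move at $x$ puts a term of order $1/g(x)$ into $\hat\theta$. On heavy-tailed targets these terms impose an upper limit on the speed of mixing, beyond which the plot is unbounded. We locate this limit exactly for polynomial tails. For the bivariate Cauchy target, for example, the plot of a slow Gaussian random walk Metropolis sampler tends to zero. If 99% of its steps are replaced by exact draws from $\pi$, the plot grows like $n^{1+o(1)}$.

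Limit theorems for U-statistics of mixing sequences, such as those of Yoshihara (1976) and Arcones (1998), bound moments of the kernel at every lag. Under local moves, even the first moment at lag one is infinite here. Aaronson et al. (1996) showed by a constructed example that repeated values can destroy the strong law; see also Adamczak and Bednorz (2015). Giné and Zinn (1992) studied strong laws with heavy diagonal terms for independent data. Our decomposition over regeneration tours is that of Bertail and Clémençon (2011).

On the statistical side, Sköld and Roberts (2003) quantified the effect of rejections on kernel estimators. Wolpert and Schmidler (2012) studied heavy tails in harmonic mean estimators. Azaïs, Delyon, and Portier (2018) obtained rates for a related kernel integration rule along a Harris chain, on a compact set where $\pi$ is bounded below. To our knowledge, no earlier work gives a necessary and sufficient condition for Yu's estimator, or shows that its consistency requires slow mixing.

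Section 2 gives the criterion, the speed limit, and the integral tests for geometrically ergodic samplers. Section 3 treats polynomial tails and shows that the speed limit is sharp. Examples follow in Section 4 and closing comments in Section 5. The appendix contains the proofs.

## 2 CONVERGENCE OF THE ESTIMATED L¹ ERROR

Let $\pi=\theta g$ be a density that is positive on $R^d$, and let $X_0,X_1,\dots$ be a stationary Markov chain with kernel $P$ and marginal $\pi$. We write $\pi(f)=\int f\pi$, and use $\pi$ also for the measure. Let $h_\sigma$ be the $N(0,\sigma^2I)$ density. Fix $\sigma>0$, a bandwidth $b_n=bn^{-1/(d+4)}$, and a compact set $A$ with non-empty interior. Define

$$\hat\pi_n(x)=\frac1n\sum_{i=1}^nh_{b_n}(x-X_i),\qquad \hat\theta_n=\frac1{n(n-1)}\sum_{i\ne j}\frac{h_\sigma(X_i-X_j)}{g(X_j)},$$

$$I_n=\int_A|\hat\pi_n-\pi|,\qquad \hat I_n=\int_A|\hat\pi_n-\hat\theta_ng|,\qquad \Delta_n=\hat\theta_n/\theta-1 .$$

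The triangle inequality gives

$$|\hat I_n-I_n|\le\pi(A)|\Delta_n|\le\hat I_n+I_n. \tag{1}$$

We say that the plot *converges* if $\hat\theta_n\to\theta$ and $\hat I_n\to0$ a.s. It is *unbounded* if $\limsup\hat\theta_n=\limsup\hat I_n=\infty$ a.s.

Theorems 3 and 4 of Yu (1994) require a moment of order greater than two for $h_\sigma(X-Y)/g(X)$, where $X,Y$ are independent draws from $\pi$. No positive target meets this requirement.

**Lemma 1** For every positive $\pi$ and every $\sigma$, $E[h_\sigma(X-Y)/g(X)]^2=\infty$.

The following assumption is in force from now on.

**Assumption M** The chain is Harris recurrent, and $P(x,\cdot)\ge s(x)\mu(\cdot)$ for some probability measure $\mu$ and some $s:R^d\to[0,1]$ with $\pi(s)>0$.

After a finite initial segment, the chain then splits into iid tours (Nummelin 1978). A tour $B=(Z_1,\dots,Z_\tau)$ starts from $\mu$, moves by $\tilde P=P-s\otimes\mu$, and ends at $Z_j$ with probability $s(Z_j)$. Put

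$$D=\sum_{i\ne j\le\tau}h_\sigma(Z_i-Z_j)/\pi(Z_j).$$

**Theorem 2 (Dichotomy)** The true error $I_n$ tends to zero a.s. The plot converges if $E\sqrt D<\infty$, and it is unbounded if $E\sqrt D=\infty$.

For independent draws we may take $\tau=1$, so that $D=0$ and the plot converges for every positive target. The next assumption separates Metropolis sampling from this case.

**Assumption L** For some $\delta,\epsilon>0$ and all $x$, $P(x,\{y:|y-x|\le\delta\})\ge2\epsilon$.

It holds for every random walk Metropolis sampler, and for every sampler whose rejection probability is bounded below. It also holds for any mixture that gives fixed positive weight to one of these.

Let $\beta(n)=E\sup_F|P^n(X_0,F)-\pi(F)|$. The sampler *mixes at order* $\kappa>0$ if $\sum n^{\kappa-1}\beta(n)<\infty$. The target has *tail index* $\nu>0$ if $\pi(x)\asymp(1+|x|)^{-d-\nu}$, as does the multivariate $t$ density with $\nu$ degrees of freedom.

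**Theorem 3 (Speed Limit)** Suppose that L holds and that the sampler mixes at order $\kappa$.

(i) If $\int\pi^{(1+\kappa)/(1+2\kappa)}=\infty$, the plot is unbounded. In particular, it is unbounded if $\pi$ has tail index $\nu<d$ and $\kappa\ge\nu/(d-\nu)$.

(ii) If $\pi$ has tail index $\nu<d$ and $\kappa>\nu/(d-\nu)$, then $\hat I_n\to\infty$ a.s., and

$$\liminf_{n\to\infty}\frac{\log\hat I_n}{\log n}\ge\frac{d\kappa}{\nu(1+\kappa)}-1>0\quad a.s.$$

We next consider the two mixing assumptions used by Yu. Assumption GE requires $\sup_F|P^n(x,F)-\pi(F)|\le M(x)\rho^n$ with $\rho<1$ and $\pi(M)<\infty$. Assumption $G_2$ requires some power of $P$ to have norm less than one on the mean-zero functions in $L^2(\pi)$. Both hold for uniformly ergodic samplers, and for reversible geometrically ergodic ones (Roberts and Rosenthal 1997). We also need two conditions on the target.

**Assumption T** For some $C$ and all $x,y$, $\pi(y)\le Ce^{C|x-y|}\pi(x)$.

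**Assumption C** The density $\pi$ is bounded and twice continuously differentiable, and its Laplacian is not identically zero in the interior of $A$.

Assumption T holds if $\log\pi$ is Lipschitz or if $\pi$ has a tail index.

**Theorem 4 (Integral Tests)** Assume L, GE, $G_2$ and T, and let $0\le\gamma<1/2$. If $\int\pi^{(1-\gamma)/(2-\gamma)}<\infty$, then $n^\gamma\Delta_n\to0$ a.s. Otherwise $\limsup n^\gamma|\Delta_n|=\infty$ a.s. Moreover:

(i) The plot converges if and only if $\int\pi^{1/2}<\infty$.

(ii) Under C, $\hat I_n/I_n\to1$ a.s. if $\int\pi^{(d+2)/(2d+6)}<\infty$, and $\limsup\hat I_n/I_n=\infty$ a.s. otherwise.

(iii) If $\int\pi^{1/3}<\infty$, then $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal.

**Remarks:** (i) For tail index $\nu$, the three conditions read $\nu>d$, $\nu>d(d+4)/(d+2)$, and $\nu>2d$. Thus Yu's conclusion $\hat I_n/I_n\to1$ a.s. fails for these samplers on the bivariate $t_3$ target.

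(ii) Since $\hat I_n\ge\pi(A)\hat\theta_n/\theta-1$, no choice of $b_n$, data-dependent or not, can prevent an unbounded plot.

## 3 COMPARING MARKOV SAMPLERS ON POLYNOMIAL TAILS

A rough calculation explains why slowness helps. Suppose that tours which reach distance $R$ last about $t$ steps. The first of them occurs near $n=tR^\nu$. If it seldom revisits a neighborhood, it adds about $tR^{d+\nu}/n^2=R^{d-\nu}/t$ to $\Delta_n$. So excursions to the tails are harmless only when they are long and rare.

To make this precise, let $\pi$ have tail index $\nu$. For $R=1,2,4,\dots$ put $\Lambda_R=[-R,R)^d$, and define the shells $S_1=\Lambda_1$ and $S_R=\Lambda_R\setminus\Lambda_{R/2}$. We say that the following samplers have *index* $\alpha$.

- **Index 0.** Any sampler satisfying L, GE and $G_2$.
- **Index $0<\alpha\le2$.** Random walk Metropolis with a symmetric jump density $q$. For $\alpha<2$ we require $q(z)\asymp(1+|z|)^{-d-\alpha}$. For $\alpha=2$ we require that $q$ have finite variance and be bounded below near the origin.
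- **Any index $\alpha>0$.** The *shell sampler*, defined by $s=R^{-\alpha}/4$ on $S_R$ and $\mu=s\pi/\pi(s)$. From $x\in S_R$ it stays put with probability $1/2$, draws from $\mu$ with probability $s(x)$, and otherwise draws from $\pi(\cdot\mid S_R)$.

The last two families are reversible and satisfy M and L. For Harris recurrence of Metropolis chains, see Tierney (1994).

**Theorem 5 (Exact Thresholds)** Let $\pi$ have tail index $\nu$ and let the sampler have index $\alpha\ge0$. Put

$$\lambda=1-\frac{\max(d,\alpha)}{\nu+\alpha}.$$

(i) If $\alpha>0$, the sampler mixes at order $\kappa$ if and only if $\kappa<\nu/\alpha$.

(ii) Let $0\le\gamma<1/2$. If $\gamma<\lambda$, then $n^\gamma\Delta_n\to0$ a.s. If $\gamma\ge\lambda$, then $\limsup n^\gamma|\Delta_n|=\infty$ a.s. In particular, the plot converges if and only if $\nu+\alpha>d$.

(iii) If $\nu+\alpha<d$, then $\hat I_n=n^{d/(\nu+\alpha)-1+o(1)}$ a.s.

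(iv) If $\lambda>2/(d+4)$ and C holds, then $\hat I_n/I_n\to1$ a.s. If $\lambda>1/2$, then $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal.

For random walk Metropolis, the rate in (i) is essentially due to Jarner and Roberts (2007). Choosing $\alpha$ slightly larger than $d-\nu$ gives the following.

**Corollary 6 (Sharpness)** Let $\pi$ have tail index $\nu<d$. For every $\kappa<\nu/(d-\nu)$, there is a reversible sampler satisfying L that mixes at order $\kappa$ and whose plot converges. If $\nu>d-2$, it can be taken to be a random walk Metropolis sampler.

Part (iii) shows likewise that the growth exponent in Theorem 3(ii) cannot be improved. In the range $\nu+\alpha<d$, the plots therefore rank these samplers in the reverse order of their mixing rates.

## 4 EXAMPLES: CAUCHY AND BIMODAL TARGET DENSITIES

**The bivariate Cauchy target**

Here $d=2$ and $\nu=1$, so the speed limit is $\kappa=1$. The entries below follow from Theorems 2 and 5. The true error tends to zero in every row.

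| Sampler | Mixing | Plot |
|---|---|---|
| Metropolis, Gaussian jumps | orders below $1/2$ | converges |
| Metropolis, Cauchy jumps | orders below $1$ | unbounded |
| Metropolis, jumps of index $1/2$ | orders below $2$ | $n^{1/3+o(1)}$ |
| Exact draw with probability 0.99, otherwise a random walk Metropolis step | uniformly ergodic | $n^{1+o(1)}$ |
| Exact draws only | independent | converges |

**A mixture of normals**

Yu's simulations use a mixture of two normals with identity covariance, and $\sigma=0.8$. By Lemma 1 her hypothesis fails there. Her conclusions nevertheless hold, because both of her samplers are geometrically ergodic (Jarner and Hansen 2000).

**Proposition 7** Let $\pi$ be a finite mixture of normal densities with identity covariance. Under GE and for $\sigma<1$, $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal and $\hat I_n/I_n\to1$ a.s.

## 5 CONCLUDING REMARKS

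On a heavy-tailed target, a rising plot need not indicate a sticky sampler. Under Assumption L and with tail index $\nu<d$, convergence of the plot actually proves that the sampler is not geometrically ergodic.

The whole effect comes from pairs of points in the same tour. If these are dropped, Hoeffding's strong law gives consistency along the regeneration times for every positive target. This agrees with the practice of discarding nearby pairs when the size of a graph is estimated from a random walk (Hardiman and Katzir 2013).

Our results are asymptotic, and the positive ones use a deterministic bandwidth. For samplers of index $\alpha>0$, we have shown only that the condition for $\hat I_n/I_n\to1$ is sufficient.

## APPENDIX: PROOFS

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $R$, or the set or function under consideration. Write

$$h=h_\sigma,\qquad H(x,y)=\frac{h(x-y)}{\pi(y)},\qquad U_n=\sum_{i\ne j\le n}H(X_i,X_j).$$

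Then $U_n$ is non-decreasing, and $U_n-n(n-1)=n(n-1)\Delta_n$. With $m=E\tau<\infty$, the standard tour identities are

$$E\sum_{j\le\tau}f(Z_j)=m\pi(f),\qquad u(n):=\pi\tilde P^n1=\frac{E(\tau-n)_+}{m}. \tag{2}$$

For fixed $x$, both $H(x,\cdot)$ and $H(\cdot,x)$ are $\pi$-integrable. Hence pairs involving the initial segment contribute $O(n)$ to $U_n$ a.s., and in studying $\Delta_n$ we may assume that $X_1$ begins a tour. Let $T_k$ be the time at which the $k$th tour ends. Under L we replace $s$ by $\epsilon s$ if necessary, so that

$$\tilde P(x,\{y:|y-x|\le\delta\})\ge\epsilon. \tag{3}$$

Let $N_F$ be the number of visits of a tour to $F$. For independent tours $B,B'$, put

$$\varphi=\frac{h*\pi}{\pi},\qquad\Phi=\sum_{j\le\tau}\varphi(Z_j),\qquad V=\sum_{j\le\tau}\frac1{\pi(Z_j)},\qquad H(B,B')=\sum_{i,j}H(Z_i,Z'_j).$$

Given $\gamma\in[0,1/2]$, we always write $p=2/(2-\gamma)$ and $r=1/(1-\gamma)$. Finally, $\gamma_d=2/(d+4)$.

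**Proof of Lemma 1:** By symmetry, the expectation equals

$$\frac{\theta^2}2\iint h^2(x-y)\Big(\frac{\pi(x)}{\pi(y)}+\frac{\pi(y)}{\pi(x)}\Big)dx\,dy\ge\theta^2\iint h^2(x-y)\,dx\,dy=\infty.\quad\Box$$

**Lemma A.1** Let $0\le\gamma\le1/2$ and $E\tau^r<\infty$.

(i) Suppose $E\Phi^r$, $EH(B,B')^p$ and $ED^{p/2}$ are finite. If $\gamma<1/2$, then $n^\gamma\Delta_n\to0$ a.s. If $\gamma=1/2$, then $\sqrt n\Delta_n\to N(0,E(\Phi-\tau)^2/m)$ in distribution.

(ii) If $ED^{p/2}=\infty$, then $\limsup n^\gamma|\Delta_n|=\infty$ a.s.

**Proof:** By (2), $E[H(B,B')\mid B]=m\tau$, $E[H(B,B')\mid B']=m\Phi'$, and $E\Phi=m$. So $\bar H=H(B,B')-m\tau-m\Phi'+m^2$ is completely degenerate, and almost surely

$$U_{T_k}-T_k^2=km\sum_{l\le k}(\Phi_l-\tau_l)-(T_k-km)^2+\sum_{l\le k}D_l+\sum_{l\ne l'\le k}\bar H(B_l,B_{l'})+O(k).$$

A completely degenerate kernel of iid variables with finite $p$th moment, $1\le p<2$, has double sum $o(k^{2/p})$ a.s. (Giné and Zinn 1992; for $p=1$ this is Hoeffding's strong law). Here $2/p=2-\gamma$.

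The Marcinkiewicz–Zygmund law gives $\sum D_l=o(k^{2-\gamma})$. It also shows that $(T_k-km)^2=o(k^{2-\gamma})$. If $\gamma<1/2$, it shows further that the first term is $o(k^{2-\gamma})$.

For $T_k\le n<T_{k+1}$ we have $U_{T_k}\le U_n\le U_{T_{k+1}}$, while $\tau_k+\Phi_k=o(k^{1-\gamma})$ a.s. Hence

$$U_n-n^2=km\sum_{l\le k}(\Phi_l-\tau_l)+o(k^{2-\gamma}).$$

This proves (i), with Anscombe's theorem in the case $\gamma=1/2$.

For (ii), the Borel–Cantelli lemma gives $\limsup D_k/k^{2-\gamma}=\infty$. Since $H\ge0$, the increment of $U_n-n(n-1)$ over the $k$th tour is at least $D_k-2\tau_kT_k=D_k-o(k^{2-\gamma})$. $\Box$

**Lemma A.2** (i) $I_n\to0$ a.s.

(ii) If C holds and $E\tau^{1/(1-\gamma_d)}<\infty$, then $\liminf n^{\gamma_d}I_n>0$ a.s.

(iii) If C, GE and $G_2$ hold, then $I_n=O(n^{-\gamma_d})$ a.s.

**Proof:** (i) Let $f_t$ be the density of the mean occupation measure of the first $t$ steps of a tour, so that $f_t\uparrow m\pi$ a.e. Fix a Lebesgue point $x$ of all the $f_t$ at which this convergence holds.

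The tour sums $\sum_{j\le\tau\wedge t}h_{b_n}(x-Z_j)$ are iid, lie in $[0,Ctb_n^{-d}]$, and have mean tending to $f_t(x)$. By Bernstein's inequality, the average of the first $\lfloor(1-\eta)n/m\rfloor$ of them deviates from its mean by more than $\eta$ with probability at most $2\exp(-cnb_n^d)$. This is summable. For large $n$ these tours are complete by time $n$.

Letting $\eta\to0$ and $t\to\infty$ gives $\liminf\hat\pi_n(x)\ge\pi(x)$ a.s. By Fubini's theorem and dominated convergence, $I_n\le2\int(\pi-\hat\pi_n)_+\to0$ a.s.

(ii) Choose a smooth $\psi$ supported in the interior of $A$, with $|\psi|\le1$ and $\pi(\nabla^2\psi)\ne0$. Uniformly, $\psi*h_{b_n}=\psi+\frac12b_n^2\nabla^2\psi+O(b_n^4)$. The Marcinkiewicz–Zygmund law over tours gives $n^{-1}\sum\psi(X_i)-\pi(\psi)=o(b_n^2)$ a.s. Therefore

$$I_n\ge\Big|\int\psi(\hat\pi_n-\pi)\Big|=\tfrac12b_n^2|\pi(\nabla^2\psi)|+o(b_n^2).$$

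(iii) Under $G_2$,

$$\mathrm{Var}\sum_{i\le n}f(X_i)\le Cn\pi(f^2). \tag{4}$$

So $EI_n\le C(nb_n^d)^{-1/2}+Cb_n^2\le Cn^{-\gamma_d}$. For a stationary geometrically ergodic chain, a function with bounded differences $L_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/\sum L_i^2)$ (Dedecker and Gouëzel 2015, Theorem 2). For $I_n$ we have $L_i=2/n$, so $I_n-EI_n=O(\sqrt{\log n/n})$ a.s. $\Box$

**Proof of Theorem 2:** Take $\gamma=0$ in Lemma A.1. The other moment conditions hold automatically, since $E\tau=E\Phi=m$ and $EH(B,B')=m^2$. Now use (1), Lemma A.2(i), and $\Delta_n\ge-1$. $\Box$

The next lemma is classical (Bolthausen 1982; Lindvall 1979; Nummelin and Tuominen 1983). We prove the direction needed for Theorem 3. The converse is the renewal coupling bound, and is used only in Theorem 5(i).

**Lemma A.3** If the sampler mixes at order $\kappa$, then $E\tau^{1+\kappa}<\infty$. The converse holds when $\mu(s)>0$.

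**Proof of the first statement:** For the stationary chain, $u(n)$ is the probability that no tour ends at times $1,\dots,n$. Given the path, tour endings are independent, and the chance of one at time $t$ depends only on $(X_t,X_{t+1})$. Considering the times $1,\dots,n$ and $2n+1,\dots,3n$ gives

$$u(3n)\le u(n)^2+\beta(n).$$

Since $u(n)\to0$, eventually $u(3n)\le\frac123^{-\kappa}u(n)+\beta(n)$. Thus $\sum_l3^{l\kappa}\beta(3^l)<\infty$ implies $\sum_l3^{l\kappa}u(3^l)<\infty$. Both $\beta$ and $u$ are non-increasing, so the claim follows from (2). $\Box$

**Lemma A.4** Under (3), $ED^a\ge cEV^a$ for $0<a\le1$.

**Proof:** Let $\eta_j$ indicate that $j<\tau$ and $|Z_{j+1}-Z_j|\le\delta$. Let $V_j$ and $V_j'$ be the partial sums of $1/\pi(Z_j)$ and $\eta_j/\pi(Z_j)$, stopped at $\tau$. Then $D\ge cV'_\tau$. Since $V'_{j-1}\le V_{j-1}$, concavity gives

$$(V_j')^a-(V_{j-1}')^a\ge\eta_j(V_j^a-V_{j-1}^a).$$

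Given $\tau\ge j$ and $Z_1,\dots,Z_j$, the mean of $\eta_j$ is at least $\epsilon$. Take expectations and sum over $j$. $\Box$

**Proof of Theorem 3:** (i) Let $a=\kappa/(1+2\kappa)$, so that $(1-a)/(1-2a)=1+\kappa$. By (2) and Hölder's inequality, applied twice,

$$m\int\pi^{1-a}=E\sum_{j\le\tau}\pi(Z_j)^{-a}\le E[\tau^{1-a}V^a]\le(E\tau^{1+\kappa})^{1-2a}(E\sqrt V)^{2a}.$$

The left side is infinite, and $E\tau^{1+\kappa}<\infty$ by Lemma A.3. So $E\sqrt V=\infty$, and Lemma A.4 and Theorem 2 apply. For tail index $\nu$, the integral diverges exactly when $\kappa(d-\nu)\ge\nu$.

(ii) We use only the bound $u(n)\le Cn^{-\kappa}$, which follows from Lemma A.3. Put $n_R=\lceil C_1R^{\nu/\kappa}\rceil$. Let $J_R$ count the $j\le n_R$ with $Z_j\in S_R$ and $\eta_j=1$. For $C_1$ large, (2) and (3) give

$$EJ_R\ge\epsilon m\{\pi(S_R)-u(n_R)\}\ge cR^{-\nu},\qquad J_R\le n_R,\qquad D\ge cR^{d+\nu}J_R. \tag{5}$$

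By Chernoff's bound, the sum of $J_R$ over $k$ tours falls below half its mean with probability at most $\exp(-ckR^{-\nu-\nu/\kappa})$. Take the largest dyadic $R$ with $R^{\nu+\nu/\kappa}\le k/\log^2k$. These probabilities are then summable in $k$. So $U_{T_k}\ge ckR^d$ eventually, a.s. The claim follows from the monotonicity of $U_n$ and (1). $\Box$

Below, $Q$ ranges over the unit cubes $z+[0,1)^d$, $z\in Z^d$, and

$$W^2=\sum_QN_Q^2/\pi(Q).$$

**Lemma A.5** Under T, $\Phi\le C\tau$, $D\le CW^2$, and $H(B,B')\le CWW'$. Hence Lemma A.1(i) applies whenever $E\tau^r$ and $EW^p$ are finite.

**Proof:** By T, $\varphi$ is bounded and $\pi(x)\asymp\pi(Q)$ on $Q$. For $x\in Q$ and $y\in Q'$, it follows that

$$H(x,y)\le\frac{w(Q-Q')}{\sqrt{\pi(Q)\pi(Q')}},$$

where $w$ is a summable function on $Z^d$. Apply Young's convolution inequality in $\ell^2(Z^d)$. $\Box$

**Proof of Theorem 4:** By GE and Lemma A.3, $\tau$ has all moments. The regenerative central limit theorem for $1_F$ has limiting variance $E(N_F-\pi(F)\tau)^2/m$. By (4) and Fatou's lemma, this is at most $C\pi(F)$. Hence

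$$EN_F^2\le C\pi(F)\quad\text{for all measurable }F. \tag{6}$$

Since $p\le2$ and $N_Q$ is an integer,

$$EW^p\le\sum_Q\pi(Q)^{-p/2}EN_Q^2\le C\int\pi^{1-p/2}.$$

Conversely, for $F=\{1/\pi>t\}$, (6) gives

$$P(V>t)\ge P(N_F>0)\ge(EN_F)^2/EN_F^2\ge c\pi(F).$$

Thus $ED^{p/2}\ge c\int\pi^{1-p/2}$ by Lemma A.4.

As $1-p/2=(1-\gamma)/(2-\gamma)$, Lemmas A.1 and A.5 give the first assertion. The case $\gamma=0$ gives (i), and the case $\gamma=1/2$ gives (iii). For (ii), take $\gamma=\gamma_d$. Then $I_n\asymp n^{-\gamma_d}$ a.s. by Lemma A.2, and (1) finishes the proof. $\Box$

Put $\bar d=\max(d,\alpha)$. The next proof combines three standard tools: chaining of Poincaré inequalities, the Dirichlet principle, and a weak Poincaré inequality (for the last, see Andrieu et al. 2023).

**Lemma A.6** Under the assumptions of Theorem 5, the tours can be chosen so that (3) holds, $\mu(s)>0$ when $\alpha>0$, and

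(a) $P(N_{S_R}>0)\le CR^{-\nu-\alpha}$;

(b) $EN_Q^2\le C\pi(Q)R^{\bar d-d}\log^2(2R)$ for $Q\subset S_R$;

(c) $u(n)\le Cn^{-\nu/\alpha}$ if $\alpha>0$.

**Proof:** For index 0, use (2) and (6). For the other cases, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$ and let $G=\sum_{j\ge0}\tilde P^j$. By (2),

$$EN_Q^2\le2m\langle1_Q,G1_Q\rangle. \tag{7}$$

*The shell sampler.* A tour stays in one shell, so (a) is the bound on $\mu(S_R)$. On $S_R$,

$$\tilde P^j1_Q\le2^{-j}+(1-R^{-\alpha}/4)^j\pi(Q\mid S_R).$$

So $G1_Q\le C(1+R^{\alpha-d})$, which gives (b). Finally, $u(n)=\sum_R\pi(S_R)(1-R^{-\alpha}/4)^n$, which gives (c).

*Random walk Metropolis.* Take a small ball $O\subset\Lambda_1$, and let $s=c_01_O$ and $\mu=\pi(\cdot\mid O)$, with $c_0$ small. Then $\tilde P$ is self-adjoint, with Dirichlet form

$$\mathcal E(f)=\langle f,(I-\tilde P)f\rangle=\tfrac12\iint(f(x)-f(y))^2q(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy+\pi(s)\mu(f)^2 .$$

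Let $K$ be a cube of side $\ell\ge1$, and let $f_K$ be the Lebesgue average of $f$ over $K$. We claim that

$$\iint_{K\times K}(f(x)-f(y))^2dx\,dy\le C\ell^{d+\alpha}\iint_{K\times K}(f(x)-f(y))^2q(x-y)\,dx\,dy.$$

For $\alpha<2$ this is immediate from the lower bound on $q$. For $\alpha=2$, cut the segment from $x$ to $y$ into $N\asymp\ell$ equal steps, short enough that $q\ge c$ on each. The Cauchy–Schwarz inequality costs a factor $N$, there are $N$ terms, and the map from $(x,y)$ to the endpoints of one step has Jacobian $N^{-d}$. This proves the claim.

Consequently, for $K\subset\Lambda_R$,

$$\int_K(f-f_K)^2dx\le C\ell^\alpha R^{d+\nu}\mathcal E(f). \tag{8}$$

If $K'\subset K$ has half the side of $K$, it follows that $|f_{K'}-f_K|\le C\ell^{(\alpha-d)/2}R^{(d+\nu)/2}\mathcal E(f)^{1/2}$. Also $|f_{\Lambda_1}|\le C\mathcal E(f)^{1/2}$, by (8) and the term $\mu(f)^2$ in $\mathcal E$. Chain through $\Lambda_1\subset\Lambda_2\subset\dots\subset\Lambda_R$, and then through dyadic cubes down to $Q\subset S_R$. This gives

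$$f_{\Lambda_R}^2\le CR^{\nu+\alpha}\mathcal E(f),\qquad f_Q^2\le CR^{\nu+\bar d}\log^2(2R)\,\mathcal E(f). \tag{9}$$

By (8) and (9), $\int_{S_R}f^2\pi\le CR^\alpha\mathcal E(f)$. Summing over shells,

$$\int_{\Lambda_R}f^2\pi\le CR^\alpha\mathcal E(f). \tag{10}$$

For (a), let $v(x)$ be the probability that a tour started at $x$ visits $S_R$. Then $v=1$ on $S_R$, and $(I-\tilde P)v=0$ elsewhere. So the bilinear form $\mathcal E(v,f)$ takes the same value for all bounded $f$ equal to one on $S_R$. Taking $f=1$ and $f=v$ gives $\pi(s)\mu(v)=\mathcal E(v)$. By the Cauchy–Schwarz inequality, $\mathcal E(v)\le\mathcal E(f)$ for every such $f$.

For $R\ge4$, choose a $(C/R)$-Lipschitz $f$ with values in $[0,1]$ that vanishes on $\Lambda_{R/4}$ and equals one off $\Lambda_{R/2}$. Then

$$P(N_{S_R}>0)=\mu(v)\le C\pi(\Lambda_{R/4}^c)\int\min(1,|z|^2/R^2)\,q(z)\,dz\le CR^{-\nu-\alpha}.$$

For (b), let $f=\sum_jt^j\tilde P^j1_Q$ with $0<t<1$. Since $f\ge0$, we have $\mathcal E(f)\le\langle f,(I-t\tilde P)f\rangle=\langle f,1_Q\rangle$. Also $\langle f,1_Q\rangle\le C\pi(Q)f_Q$. So (9) gives

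$$\langle f,1_Q\rangle\le C\pi(Q)^2R^{\nu+\bar d}\log^2(2R).$$

Let $t\uparrow1$, and use (7) and $\pi(Q)\le CR^{-d-\nu}$.

For (c), the operator $\bar P=(I+\tilde P)/2$ has spectrum in $[0,1]$. Put $f_n=\bar P^n1$ and $y_n=\langle f_n,f_n\rangle$. Then $y_n$ is an average of $u(0),\dots,u(2n)$, so $y_n\ge u(2n)$. Moreover $y_n-y_{n+1}\ge\mathcal E(f_n)/2$. Since $0\le f_n\le1$, (10) gives

$$y_n\le CR^\alpha\mathcal E(f_n)+CR^{-\nu}.$$

Choosing $R$ to be a large multiple of $y_n^{-1/\nu}$ yields $y_n-y_{n+1}\ge cy_n^{1+\alpha/\nu}$. Hence $y_n\le Cn^{-\nu/\alpha}$. $\Box$

**Proof of Theorem 5:** *Upper bounds.* Let $W_R^2$ be the part of $W^2$ that comes from $S_R$. By (b), $EW_R^2\le CR^{\bar d}\log^2(2R)$. For $0<a<1$, subadditivity, Hölder's inequality and (a) give

$$EW^{2a}\le\sum_RP(N_{S_R}>0)^{1-a}(EW_R^2)^a\le C\sum_RR^{a\bar d-(1-a)(\nu+\alpha)}\log^2(2R).$$

This is finite for $a<1/(2-\lambda)$. In particular, $EW^p<\infty$ when $\gamma<\lambda$.

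In that case also $E\tau^r<\infty$. For $\alpha>0$ this follows from (c), because $r<(\nu+\alpha)/\bar d\le1+\nu/\alpha$. For $\alpha=0$, all moments of $\tau$ are finite. Lemmas A.5, A.1 and A.2(ii) now give the first half of (ii), and (iv).

*Part (iii).* Here $\lambda<0$. For every $a<1/(2-\lambda)$ we have $ED^a<\infty$, so $\sum_{l\le k}D_l=o(k^{1/a})$ a.s. Pairs from distinct tours contribute $O(k^2)$. Thus $\hat\theta_n\le n^{-\lambda+o(1)}$. The matching lower bound is the proof of Theorem 3(ii), with $\kappa=\nu/\alpha$ if $\alpha>0$ and with $\kappa\to\infty$ if $\alpha=0$. Now use (1).

*Lower bounds.* For $\alpha=0$, the second half of (ii) is contained in Theorem 4. Let $\alpha>0$ and take $\kappa=\nu/\alpha$ in (5), so that $n_R\le CR^\alpha$. By (5) and (a),

$$cR^{-\nu}\le EJ_R\le c_1CR^{-\nu}+n_RP(J_R>c_1R^\alpha).$$

Hence, for $c_1$ small,

$$P(J_R>c_1R^\alpha)\ge cR^{-\nu-\alpha}. \tag{11}$$

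Since $J_R\le\tau$, (11) and (c) show that $E\tau^{1+\kappa}<\infty$ exactly when $\kappa<\nu/\alpha$. Lemma A.3 gives (i).

On the event in (11), for large $R$, pairs among the first $n_R+1$ points of the tour contribute at least $cR^{\nu+\alpha+\bar d}$ to $D$. If $\alpha\le d$, consecutive pairs suffice. If $\alpha>d$, the $J_R$ counted points lie in at most $(2R)^d$ unit cubes. So at least $J_R^2/(2R)^d-J_R\ge cR^{2\alpha-d}$ ordered pairs share a cube, and each contributes at least $cR^{d+\nu}$.

Fix a large $\omega$. For the $k$th tour, let $R$ be the smallest dyadic number with $R^{\nu+\alpha}\ge\omega k$. The corresponding events in (11) are independent and have probability at least $c/(\omega k)$, so infinitely many of them occur.

Consider such a tour, with $k$ large enough that $T_k\le2mk$. Over its first $\min(\tau_k,n_R+1)$ steps, $U_n-n(n-1)$ increases by at least

$$c\omega kR^{\bar d}-CkR^\alpha\ge\tfrac12c\omega kR^{\bar d}\ge\tfrac12c(\omega k)^{2-\lambda},$$

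where $c$ and $C$ do not depend on $\omega$. Letting $\omega\to\infty$ gives $\limsup n^\lambda|\Delta_n|=\infty$ a.s., which completes (ii). $\Box$

**Proof of Proposition 7:** All moments of $\tau$ are finite. For $f\ge0$ and $a>0$ we have $\sum_jf(Z_j)\le\tau(\sum_jf(Z_j)^a)^{1/a}$, and likewise for $H(B,B')$. Also $D\le h(0)\tau V$.

By (2) and Hölder's inequality, the hypotheses of Lemma A.1(i) with $\gamma=1/2$ therefore hold if

$$\int(h*\pi)^{a_1}\pi^{1-a_1},\qquad\int(h^{a_2}*\pi)\,\pi^{1-a_2},\qquad\int\pi^{1-a_3}$$

are finite for some $a_1>2$, $a_2>4/3$ and $a_3>2/3$.

Up to terms of order $1+|x|$, $\log\pi(x)$ equals $-|x|^2/2$, and $\log(h^a*\pi)(x)$ equals $-|x|^2/\{2(1+\sigma^2/a)\}$. So it suffices that

$$\frac{a_1}{1+\sigma^2}>a_1-1,\qquad\frac1{1+\sigma^2/a_2}>a_2-1,\qquad a_3<1.$$

These can all be met when $\sigma<1$. This gives asymptotic normality and, since the hypotheses then hold for every smaller $\gamma$, also $n^{\gamma_d}\Delta_n\to0$ a.s.

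Assumption C holds because $\pi$ is analytic, bounded and non-constant. Lemma A.2(ii) and (1) give $\hat I_n/I_n\to1$ a.s. $\Box$
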